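# Cost-Efficient Online Decision Making: A Short Proof of the Bayesian Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-efficient online decision making, an agent pays for tests in order to make a sequence of decisions. Rahbar, Åkerblom and Haghir Chehreghani model this task as a combinatorial bandit with sleeping arms. For $n$ tests, $m$ decisions and horizon $T$, they bound the Bayesian regret of Thompson Sampling by $\mathcal O(mn\sqrt{T\log T})$. We derive their theorem from the variance of the Beta distribution and one application of the Cauchy–Schwarz inequality. The proof needs no confidence bounds, concentration inequalities, information theory or matrix inequalities, and it gives the sharper bound $n\sqrt{mT(1+\log T)/2}$ for every $T$. Two short extensions cover arbitrary priors and, for Beta priors, remove the logarithm.

## 1 Introduction

*Online decision making* (ODM) deals with a stream of cases, each of which has to be resolved by performing tests. In medical diagnosis, for instance, a physician orders examinations until the condition of the patient is clear. The cost of an examination may depend on its result and on that condition, so the expected costs must be learned from earlier patients.

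Rahbar et al. (2025) formulate this task as a *combinatorial multi-armed bandit* (CMAB). Their main theorem (their Theorem 5.1) states that *Thompson Sampling* (Thompson, 1933) with an exact oracle has Bayesian regret $\mathcal O(mn\sqrt{T\log T})$. Their proof builds upper and lower confidence bounds and splits the regret into three terms. Two terms are controlled by Hoeffding's inequality and a union bound, and the third by summing the confidence widths.

We work directly with the difference between the sampled and the true parameters. The obstacle is that the played arms are chosen using the sample, so their errors need not be typical. However, after each squared error is divided by its posterior variance, we can afford to count every available arm, played or not. The dependence on the choice then disappears. Our contributions are the following.

1. We prove the theorem in a few lines and without auxiliary lemmas, with an explicit constant and with $\sqrt m$ in place of $m$.
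2. We obtain the same bound for every prior, including priors with dependent coordinates.
3. For Beta priors, we show that the same argument with fourth moments gives $\frac52 n\sqrt{mT}$.

The first item alone proves the original theorem.

## 2 Related Work

**Confidence bounds.** Rahbar et al. (2025) follow the method of Russo and Van Roy (2014), of which Slivkins (2019, Chapter 3) gives a textbook account. For ordinary multi-armed bandits, Bubeck and Liu (2013) remove the logarithm by using finer confidence bounds. These arguments rely on tail estimates, whereas ours uses none.

**Information and variance.** Russo and Van Roy (2016) avoid confidence bounds by comparing regret with information gain, and Neu et al. (2022) adapt this approach to changing contexts. The closest work to ours is the variance analysis of linear bandits by Kalkanlı and Özgür (2020) and Hamidi and Bayati (2022). The idea of bounding regret by accumulated posterior variance comes from this line of work. Hamidi and Bayati allow general priors and changing action sets. They first separate the action from the parameter with a trace inequality, and then prove a variance reduction lemma and a log-determinant potential inequality. Their theorem assumes actions and parameters in the unit ball, and rescaling it to the present problem loses polynomial factors. Our proof needs none of these three results, even for general priors.

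**Ingredients of our proof.** Our first step is the standard posterior sampling identity (Osband et al., 2013, Lemma 1). In the linear-Gaussian bandit, Zhu et al. (2026) combine it with a variance-weighted Cauchy–Schwarz inequality on a high-probability event. Kitamura et al. (2026) apply Cauchy–Schwarz in expectation to Gaussian perturbations within an analysis based on optimism. Counting plays by a harmonic sum is also standard (e.g., O'Donoghue and Lattimore, 2021). We claim none of these ingredients as new. Our contribution is to show that they suffice on their own for this theorem.

## 3 Problem Formulation

We use the model analyzed by Rahbar et al. (2025), written with costs instead of negative rewards. There are $n$ binary tests and $m$ decisions. A *base arm* is a pair $a=(i,j)\in\mathcal A=[n]\times[m]$, which stands for performing test $i$ when the correct decision is $j$. It has an unknown probability $\theta^*_a$ of outcome $1$, and known costs $\mu_a^{(0)},\mu_a^{(1)}\in[0,1]$ for the two outcomes. Under a parameter vector $\boldsymbol\theta$, the expected cost of a *super arm* $S\subseteq\mathcal A$ is

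$$
C(S,\boldsymbol\theta)\triangleq\sum_{a\in S}\Big(\mu_a^{(1)}\theta_a+\mu_a^{(0)}(1-\theta_a)\Big).
$$

The parameters have independent priors $\theta_a^*\sim\mathrm{Beta}(\alpha_a^{(0)},\beta_a^{(0)})$, with arbitrary $\alpha_a^{(0)},\beta_a^{(0)}>0$.

Each time step $t$ has a correct decision $y^{(t)}$ and a nonempty family $\mathcal I^{(t)}$ of *feasible* super arms. Feasible super arms yield the correct decision, so all of them are subsets of the $n$-element set

$$
\mathcal A^{(t)}\triangleq[n]\times\{y^{(t)}\}.
$$

The agent plays some $S^{(t)}\in\mathcal I^{(t)}$ and observes the outcomes of its base arms. Let $N_a^{(t)}$ be the number of plays of $a$ in the first $t$ steps. The history $\mathcal F_t$ consists of the decisions and feasible families up to and including step $t$, together with the super arms and outcomes before step $t$.

**Sleeping arms.** Rahbar et al. treat the changing feasible families through the sleeping arms assumption, which we spell out as follows.

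- **(A1)** The pair $(y^{(t)},\mathcal I^{(t)})$ may depend on the earlier steps in any way, but given those steps it is independent of $\boldsymbol\theta^*$.
- **(A2)** Given $\mathcal F_t$, $S^{(t)}$ and $\boldsymbol\theta^*$, the outcomes of the arms $a\in S^{(t)}$ are independent $\mathrm{Bernoulli}(\theta_a^*)$ variables.

The original proof relies on this assumption as well. Its Lemma 5.2 takes the sampling distribution to be the true posterior, and its Lemma B.1 applies Hoeffding's inequality to the observed outcomes. Rahbar et al. also describe feasibility in terms of the current test outcomes. Such dependence cannot be left unrestricted, since the regret can then be linear (Appendix A.2).

## 4 Thompson Sampling for ODM

We analyze Algorithms 2 and 3 of Rahbar et al. (2025), with the exact oracle that their theorem assumes.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Draw $\theta_a^{(t)}\sim\mathrm{Beta}(\alpha_a^{(t-1)},\beta_a^{(t-1)})$ independently for all $a\in\mathcal A$.
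> 2. Play $S^{(t)}\in\arg\min_{S\in\mathcal I^{(t)}}C(S,\boldsymbol\theta^{(t)})$, breaking ties by any fixed rule.
> 3. For each $a\in S^{(t)}$, add $1$ to $\alpha_a$ if its outcome is $1$, and to $\beta_a$ otherwise. Keep the other parameters unchanged.

By (A1) and (A2), the likelihood of the history is proportional to a product with one factor $\theta_a$ or $1-\theta_a$ per observation. Step 1 therefore samples from the posterior. This gives the defining property of Thompson Sampling:

$$
\text{given }\mathcal F_t,\text{ the vectors }\boldsymbol\theta^*\text{ and }\boldsymbol\theta^{(t)}\text{ are independent and identically distributed.}\tag{1}
$$

## 5 Theoretical Analysis

The Bayesian regret is

$$
\mathrm{BR}(T)\triangleq\mathbb E\sum_{t=1}^T\Big(C(S^{(t)},\boldsymbol\theta^*)-\min_{S\in\mathcal I^{(t)}}C(S,\boldsymbol\theta^*)\Big)\ \ge 0,
$$

where the expectation is over the prior, the environment and the algorithm.

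**Theorem 5.1.** *For every $T\ge1$, Algorithm 1 satisfies*

$$
\mathrm{BR}(T)\le n\sqrt{\tfrac12\,mT(1+\log T)}.
$$

*In particular, $\mathrm{BR}(T)=\mathcal O(mn\sqrt{T\log T})$.*

*Proof.* Let $\delta_a^{(t)}\triangleq\theta_a^*-\theta_a^{(t)}$ and $V_a^{(t)}\triangleq\operatorname{Var}(\theta_a^*\mid\mathcal F_t)$.

By (1), the minimum cost over $\mathcal I^{(t)}$ has the same expectation under $\boldsymbol\theta^*$ as under $\boldsymbol\theta^{(t)}$, and the latter minimum is attained by $S^{(t)}$. Since $|\mu_a^{(1)}-\mu_a^{(0)}|\le1$,

$$
\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\Big(C(S^{(t)},\boldsymbol\theta^*)-C(S^{(t)},\boldsymbol\theta^{(t)})\Big)\le\mathbb E\sum_{t=1}^T\sum_{a\in S^{(t)}}\big|\delta_a^{(t)}\big|.\tag{2}
$$

The Cauchy–Schwarz inequality, applied to the expectation and both sums together, gives

$$
\mathrm{BR}(T)^2\le\Bigg(\mathbb E\sum_{t=1}^T\sum_{a\in S^{(t)}}V_a^{(t)}\Bigg)\Bigg(\mathbb E\sum_{t=1}^T\sum_{a\in S^{(t)}}\frac{(\delta_a^{(t)})^2}{V_a^{(t)}}\Bigg).\tag{3}
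$$

For the first factor, $\mathrm{Beta}(\alpha,\beta)$ has variance $\frac{\alpha\beta}{(\alpha+\beta)^2(\alpha+\beta+1)}\le\frac1{4(\alpha+\beta+1)}$. When an arm is played for the $k$-th time, it has $k-1$ earlier observations, so $\alpha+\beta+1\ge k$. Hence

$$
\mathbb E\sum_{t=1}^T\sum_{a\in S^{(t)}}V_a^{(t)}\le mn\sum_{k=1}^T\frac1{4k}\le\frac{mn(1+\log T)}4.\tag{4}
$$

In the second factor, enlarge $S^{(t)}$ to $\mathcal A^{(t)}$, which has $n$ elements and is determined by $\mathcal F_t$. By (1), $\mathbb E[(\delta_a^{(t)})^2\mid\mathcal F_t]=2V_a^{(t)}$, so this factor is at most $2nT$. Multiplying the two bounds proves the theorem. $\square$

### 5.1 Extension to Arbitrary Priors

Rahbar et al. (2025) remark that their method can in principle accommodate any prior. The same is true of ours, because only (4) used the Beta distribution.

**Theorem 5.2.** *Let $\boldsymbol\theta^*$ have any prior on $[0,1]^{\mathcal A}$, and let Algorithm 1 draw $\boldsymbol\theta^{(t)}$ from the corresponding posterior. Then the bound of Theorem 5.1 holds.*

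*Proof.* If $V_a^{(t)}=0$, then $\delta_a^{(t)}=0$ almost surely, and we read the ratio in (3) as $0$. It remains to prove (4), which we do by comparing the posterior mean with a running average.

Fix $a$. By (A2), we may generate its successive outcomes $X_1,X_2,\dots$ in advance, as independent $\mathrm{Bernoulli}(\theta_a^*)$ variables given $\boldsymbol\theta^*$. Let $\hat\theta_k\triangleq(\frac12+X_1+\dots+X_{k-1})/k$. Then

$$
\mathbb E\big[(\theta_a^*-\hat\theta_k)^2\big]=\frac{\mathbb E\big[(\theta_a^*-\frac12)^2+(k-1)\theta_a^*(1-\theta_a^*)\big]}{k^2}\le\frac1{4k}.
$$

Let $B_{t,k}$ be the event that the $k$-th play of $a$ occurs at step $t$. The pair $(\mathcal F_t,S^{(t)})$ determines this event and, on this event, the value of $\hat\theta_k$. By (1), $V_a^{(t)}$ is also the variance of $\theta_a^*$ given this pair. A variance is at most the mean squared distance to any fixed value, and the events $B_{1,k},\dots,B_{T,k}$ are disjoint. Therefore

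$$
\sum_{t=1}^T\mathbb E\big[\mathbf 1_{B_{t,k}}V_a^{(t)}\big]\le\sum_{t=1}^T\mathbb E\big[\mathbf 1_{B_{t,k}}(\theta_a^*-\hat\theta_k)^2\big]\le\frac1{4k}.
$$

Summing over $k\le T$ and $a\in\mathcal A$ gives (4). $\square$

### 5.2 Extension to a Bound Without the Logarithm

We return to Beta priors and replace second moments by fourth moments.

**Theorem 5.3.** *For every $T\ge1$, Algorithm 1 satisfies $\mathrm{BR}(T)\le\frac52\,n\sqrt{mT}$.*

*Proof.* We use the following estimate, which is proved in Appendix A.1.

**Lemma 5.4.** *If $Z,Z'$ are independent $\mathrm{Beta}(\alpha,\beta)$ variables, then $\mathbb E[(Z-Z')^4]\le\frac5{4(\alpha+\beta+1)^2}$.*

Let $k_a^{(t)}\triangleq N_a^{(t-1)}+1$. Hölder's inequality applied to (2) gives

$$
\mathrm{BR}(T)^4\le\Bigg(\mathbb E\sum_{t=1}^T\sum_{a\in S^{(t)}}(k_a^{(t)})^{-2/3}\Bigg)^3\Bigg(\mathbb E\sum_{t=1}^T\sum_{a\in S^{(t)}}(k_a^{(t)})^2(\delta_a^{(t)})^4\Bigg).
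$$

The first double sum is at most $3\sum_a(N_a^{(T)})^{1/3}\le3mn(T/m)^{1/3}$, by concavity and $\sum_aN_a^{(T)}\le nT$. In the second, we enlarge $S^{(t)}$ to $\mathcal A^{(t)}$ and apply Lemma 5.4 given $\mathcal F_t$, which bounds its expectation by $5nT/4$. Thus $\mathrm{BR}(T)^4\le\frac{135}4n^4m^2T^2$, and $\frac{135}4<(\frac52)^4$. $\square$

## 6 Conclusion

The Bayesian regret bound for cost-efficient online decision making follows from the posterior sampling identity, one Cauchy–Schwarz inequality and a harmonic sum. The argument improves the dependence on the number of decisions, extends to all priors, and yields $\mathcal O(n\sqrt{mT})$ for Beta priors. Like the original theorem, these results concern an exact oracle in the sleeping arms model.

## References

- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson Sampling. *NeurIPS*, 2013.
- N. Hamidi and M. Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. *Operations Research*, 2022. arXiv:2102.07987.
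- C. Kalkanlı and A. Özgür. An improved regret bound for Thompson sampling in the Gaussian linear bandit setting. *ISIT*, 2020.
- T. Kitamura, S. Liu and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.
- G. Neu, J. Olkhovskaya, M. Papini and L. Schwartz. Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. *NeurIPS*, 2022.
- B. O'Donoghue and T. Lattimore. Variational Bayesian optimistic sampling. *NeurIPS*, 2021.
- I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.
- A. Rahbar, N. Åkerblom and M. Haghir Chehreghani. Cost-efficient online decision making: A combinatorial multi-armed bandit approach. *TMLR*, 2025. arXiv:2308.10699.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
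- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 2019.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- Y. Zhu, J. C. Duchi and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## A Additional Proofs

Theorems 5.1 and 5.2 do not depend on this appendix.

### A.1 Proof of Lemma 5.4

Let $s=\alpha+\beta$, $W=Z-\alpha/s$ and $V=\mathbb E[W^2]\le\frac1{4(s+1)}$. The Beta density $p$ satisfies the classical identity

$$
\big(z(1-z)p(z)\big)'=-s\,(z-\alpha/s)\,p(z),
$$

and $z(1-z)p(z)$ vanishes at both endpoints. Multiplying by $(z-\alpha/s)^3$ and integrating by parts gives

$$
s\,\mathbb E[W^4]=3\,\mathbb E\big[Z(1-Z)W^2\big]\le\tfrac34V.
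$$

Since $|W|\le1$, we also have $\mathbb E[W^4]\le V$. Adding the two inequalities yields $(s+1)\mathbb E[W^4]\le\frac74V$. By independence,

$$
\mathbb E\big[(Z-Z')^4\big]=2\,\mathbb E[W^4]+6V^2\le\frac{14+6}{16(s+1)^2}=\frac5{4(s+1)^2}.\qquad\square
$$

### A.2 Linear Regret Without the Sleeping Arms Assumption

Take $m=1$, $n=2$ and uniform priors. Let the cost of test 1 equal its outcome, and let test 2 always cost $\frac12$. In each step, first draw the outcome of test 1 from $\mathrm{Bernoulli}(\theta_1^*)$. Set $\mathcal I^{(t)}=\{\{1\},\{2\}\}$ if this outcome is $0$, and $\mathcal I^{(t)}=\{\{2\}\}$ otherwise.

Algorithm 1 then observes only zeros from test 1. It therefore draws $\theta_1^{(t)}$ from $\mathrm{Beta}(1,\beta)$ for some $\beta\ge1$, and this sample is below $\frac12$ with probability $1-2^{-\beta}\ge\frac12$. Given $\theta_1^*=u>\frac12$, the algorithm plays $\{1\}$ with probability at least $(1-u)/2$ in every step, and each such play incurs regret $u-\frac12$. Hence

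$$
\mathrm{BR}(T)\ge T\int_{1/2}^1\frac{1-u}2\Big(u-\frac12\Big)\,du=\frac T{96}.
$$

So no sublinear bound holds when the feasible families may depend arbitrarily on the current outcomes. $\square$
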